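# Response-time limitations of monotonic tracking with minimum-phase controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how soon the output of a continuous-time single-input single-output linear plant can reach a set point monotonically, when the linear controller adds no right half-plane zeros. Let $n^\star$ be the least number of closed-loop poles that allows monotonic tracking without added zeros, as determined by Taghavian. When the number of plant zeros is fixed and some of them approach a single point $u$ of the positive real axis, we prove that the best settling time over all controller orders is $(C+o(1))\,n^\star/u$. The constant $C$ is $4$ with real poles and no added zeros, $3\sqrt3/2$ with arbitrary poles and no added zeros, and $1.563\ldots$ when left half-plane zeros may be added. In the first two cases we also find the exact asymptotic trade-off between order and settling time. For a plant with zeros $u\pm iv$, these times grow like $u/v^2$ as $v\to0$, whereas adding right half-plane zeros brings the infimum down to at most $\pi/v$.

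**Index Terms:** Linear control systems, Monotonic tracking, Non-minimum-phase zeros, Settling time, Ridge functions.

## I. Introduction

Right half-plane zeros restrict what feedback can achieve, and many such restrictions are known in closed form [1]. This paper adds one for the time a system needs to complete a monotonic step response.

### A. Monotonic tracking systems

Darbha [2] proved that a linear controller can make the step response monotonic exactly when the plant has no real non-negative zero. Taghavian [3] showed that controllers which add no closed-loop zeros are sufficient, and found their minimum order and fastest decay rate. Two conclusions of [3] are our starting point. First, all poles can be placed at one real point with no loss in order or decay rate. Second, a plant without real zeros can be given any decay rate if the order is high enough.

The decay rate describes only the tail of the response. It is therefore natural to ask how far a higher order, other pole patterns, or extra zeros can shorten the response itself.

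### B. The role of complex zeros

Real right half-plane zeros impose a trade-off between undershoot and settling time [4], [5]. For arbitrary right half-plane zeros $z_i$, the integral of the squared tracking error is at least $2\sum_i 1/z_i$ [6]. For a pair $u\pm iv$ this bound stays finite as $v\to0$, although monotonic tracking is impossible in the limit. Fastest monotonic responses have recently been studied for low-order plants without zeros under PID control [7]. We know of no earlier result that determines the effect of nearly real zeros on the settling time, over all orders, for the controllers of [3] or for minimum-phase controllers.

### C. Contributions

We consider plants whose zeros approach the positive real axis at one point $u$ (Assumption 1). Theorem 1 shows that the minimum number of poles $n^\star$ from [3] then imposes a delay proportional to $n^\star/u$, which no increase in order removes.

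| Closed-loop poles | Added zeros | Best response time, in units of $n^\star/u$ |
|---|---|---|
| real | none | $4+o(1)$ |
| arbitrary | none | $3\sqrt3/2+o(1)$ |
| arbitrary | any number, in the left half-plane | $1.563\ldots+o(1)$ |

Each entry is a lower bound with a matching construction. The second is approached by Chebyshev poles near the imaginary axis, so the optimality of real poles does not extend to response time. For controllers without added zeros, Theorem 2 gives the asymptotic trade-off with order, and Theorem 3 gives the cost of a sufficiently fast decay rate.

Proposition 2 provides non-asymptotic bounds. In particular, if the plant has a zero and the controller adds none, an arbitrarily fast decay rate forces an arbitrarily large integrated error.

Two ideas come from earlier work. Saddle-point proofs that high powers of a polynomial have positive coefficients are due to De Angelis [8]; see also [9], [10]. Bergweiler and Eremenko [9] used this to describe limits of such polynomials by an inequality for their potentials. The principle that a zero-free region forces Gaussian behaviour appears in [11], [12]. What we add is the link with $n^\star$ and the solution of the two resulting extremal problems (Lemmas 3 and 4).

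### D. Organization

Section II states the problem and reduces it to an extremal problem for analytic functions. Section III solves that problem. Section IV examines the zeros, the order and the decay rate, and Section V concludes. The longer proofs are in the Appendix.

### E. Notation

The open right half-plane is $\mathbb C_+$, and $s=x+i\omega$. Sums over zeros and poles count multiplicities. In proofs, $C$ denotes a constant that may change from line to line.

## II. Response time in monotonic tracking

### A. Problem statement

Let $B/A_{\rm o}$ be a real, strictly proper plant of order $n_{\rm o}$, with $B$ and $A_{\rm o}$ coprime and
$$B(s)=\prod_{i=1}^m(1-s/z_i),\qquad z_i\notin[0,\infty).$$
A proper two-parameter controller $U=(NR-FY)/G$, with reference $R$ and plant output $Y$, gives the closed-loop system
$$H=BN/A,\qquad A=BF+A_{\rm o}G. \tag{1}$$
Put $n=\deg A$. We call all the roots $p_1,\dots,p_n$ of $A$ poles, including any that cancel.

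**Definition 1.** A *design* for $B$ is a pair of real polynomials $N,A$ with $N(0)=A(0)=1$, such that $A$ is Hurwitz and $H=BN/A$ is strictly proper with impulse response $h\ge0$. It belongs to

- $\mathcal M$ (minimum-phase controllers) if $N$ has no root in $\mathbb C_+$;
- $\mathcal S$ (the structure of [3]) if $N=1$;
- $\mathcal R$ if $N=1$ and all poles are real.

Every controller that achieves monotonic tracking yields a design. Conversely, pole placement realizes a design whenever $n\ge2n_{\rm o}-1$ and $\deg N\le n-n_{\rm o}$ [13]. All the families that we construct eventually meet these two conditions.

Let $y$ be the step response and fix $\delta\in(0,1)$. The *response time* $T(H)$ may be taken throughout to be either of
$$T_\delta(H)=\min\{t:y(t)\ge\delta\},\qquad J(H)=\int_0^\infty|1-y(t)|\,dt=-H'(0).$$
The first is the settling time with tolerance $1-\delta$. The second is the integrated error, which is also the mean of the probability density $h$.

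**Problem 1.** For $\mathcal C\in\{\mathcal R,\mathcal S,\mathcal M\}$, find the infimum $T_{\mathcal C}(B)$ of $T(H)$ over the designs in $\mathcal C$ of all orders.

Our answer is expressed through the following known result.

**Proposition 1** ([3, Theorem 1 and Corollary 1]). *Write $B=\sum_jb_js^j$. The class $\mathcal S$ contains a design with $n>m$ poles if and only if $\sum_jb_js^j/(n-1-j)!$ has no root in $[0,\infty)$. This is the case for all large $n$.*

We denote the least such $n$ by $n^\star(B)$.

### B. Bounds for a fixed plant

Since $h$ is a probability density, every design satisfies, for $x\ge0$,
$$|H(x+i\omega)|\le H(x)\le1,\qquad H(x)\ge\delta e^{-xT(H)},\qquad(\log H)''(x)\ge0. \tag{2}$$
For $T=J$, the middle bound follows from Jensen's inequality. In the class $\mathcal S$, the last bound reads
$$\sum_i(x-p_i)^{-2}\ge\sum_i(x-z_i)^{-2}. \tag{3}$$

**Proposition 2.** *Let $x>0$. Every design in $\mathcal M$ satisfies*
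$$J(H)\ge\sum_{z_i\in\mathbb C_+}\left(\frac2{z_i}+\frac{x}{(x-z_i)^2}-\frac{x}{(x+z_i)^2}\right). \tag{4}$$
*Every design in $\mathcal S$ with all poles in $\operatorname{Re}s\le-\alpha<0$ satisfies*
$$J(H)\ge\sum_{i=1}^m\frac{z_i+\alpha}{(x-z_i)^2}. \tag{5}$$

*Proof.* See Appendix A.

### C. An equivalent asymptotic problem

Exact constants appear as the plant approaches the boundary of feasibility.

**Assumption 1.** The plants form a sequence with fixed $m$ and $n_{\rm o}$. Their numerators $B_k$ converge to a polynomial $B_\infty$ of degree $m$, which vanishes at exactly one point $u$ of $[0,\infty)$.

Several pairs of zeros may approach $u$, at unrelated rates. Since $B_\infty(0)=1$, we have $u>0$. Put $L_k=n^\star(B_k)$. By (3), for $x>0$ with $x\ne u$,
$$\liminf_k L_k\ge-x^2(\log B_\infty)''(x).$$
Letting $x\to u$ shows that $L_k\to\infty$.

Replacing $H(s)$ by $H(us)$ preserves $n^\star$ and multiplies $T$ by $u$. We therefore take $u=1$ in Lemmas 1 and 2 and in the proofs of the theorems.

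**Definition 2.** A *ridge exponent* is a function $\psi$, analytic in $\mathbb C_+$ and real on $(0,\infty)$, such that $\operatorname{Re}\psi(x+i\omega)\ge\psi(x)$.

Expanding in $\omega$ shows that a ridge exponent is concave on $(0,\infty)$. Hence $0\le\psi(x)\le\Theta x$ for all $x>0$ implies $0\le\psi'(x)\le\Theta$. The first lemma extracts such a function from any sequence of fast designs.

**Lemma 1.** *Under Assumption 1 with $u=1$, let $H_k=B_kN_k/A_k$ be designs in $\mathcal M$ with $T(H_k)\le\Theta L_k$. Then a subsequence of $\psi_k=L_k^{-1}\log(A_k/N_k)$ converges locally uniformly in $\mathbb C_+$ to a ridge exponent $\psi$ with*
$$0\le\psi(x)\le\Theta x\quad(x>0),\qquad-\psi''(1)\ge1. \tag{6}$$

The converse needs a rational approximation of $e^{-j\psi}$.

**Definition 3.** A *template* consists of a ridge exponent $\psi$ and proper real rational functions $W_1,W_2,\dots$ such that:

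- $\psi'\ge0$ on $(0,\infty)$, and $|\psi'(s)|\operatorname{Re}s$ is bounded in $\mathbb C_+$;
- $W_j$ has no zeros or poles in $\mathbb C_+$, and $W_je^{j\psi}\to1$ uniformly there.

The *trivial template* is $\psi=0$, $W_j=1$.

**Lemma 2.** *Under Assumption 1 with $u=1$, take a template and numbers $\epsilon,\beta,\theta>0$ such that $B_\infty>0$ on $[-\epsilon,0]$ and*
$$\gamma':=\frac{\beta}{(1+\epsilon)^2}-\theta\psi''(1+\epsilon)>1. \tag{7}$$
*Let $M_k=\lceil\beta L_k\rceil$ and $j_k=\lceil\theta L_k\rceil$. Then*
$$H_k(s)=\frac{B_k(s)}{(1+s/\epsilon)^{M_k}}\,\frac{W_{j_k}(s+\epsilon)}{W_{j_k}(\epsilon)} \tag{8}$$
*is a design in $\mathcal M$ for all large $k$, and $T(H_k)/L_k\to\beta/\epsilon+\theta\psi'(\epsilon)$.*

*Proof of Lemmas 1 and 2.* See Appendix B.

It remains to minimize $\psi'(0)/|\psi''(1)|$ over the ridge exponents that each class can produce.

## III. Minimum response time

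The lower bounds rest on two inequalities. The first concerns a single pole. After summation over the poles, its integral term will be controlled by the first bound in (2).

**Lemma 3.** *Let $0<a\le1/\sqrt2$ and*
$$\mu=\frac{1-2a^2}{(1+a^2)^{5/2}},\qquad\lambda=\frac{3a^3}{(1+a^2)^{5/2}}.$$
*There is a function $w\ge0$ with $\int_0^a\omega^2w(\omega)\,d\omega<\infty$ such that, for all $q\in\mathbb C_+$,*
$$\operatorname{Re}\frac1{(1+q)^2}+\int_0^a\log\left|1+\frac{\omega^2}{q^2}\right|w(\omega)\,d\omega\le\mu+\lambda\operatorname{Re}\frac1q. \tag{9}$$

*Proof.* See Appendix C.

The second inequality makes no reference to poles. Define
$$\kappa=\max_{x>0}\,2x\tanh x\operatorname{sech}^2x\approx0.6398.$$
The logarithmic derivative $1/x+\coth x-3\tanh x$ of this function is strictly decreasing. Its only root $b\approx1.01$ is the maximizer.

**Lemma 4.** *If $\psi$ is a ridge exponent and $0\le\psi(x)\le\Theta x$ for all $x>0$, then $-x\psi''(x)\le\kappa\Theta$ for all $x>0$.*

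*Proof.* See Appendix D.

Equality holds for $\psi=\tanh$, $\Theta=1$ and $x=b$.

**Theorem 1.** *Under Assumption 1,*
$$\lim_{k\to\infty}\frac{u\,T_{\mathcal C}(B_k)}{n^\star(B_k)}=\begin{cases}4,&\mathcal C=\mathcal R,\\ 3\sqrt3/2,&\mathcal C=\mathcal S,\\ 1/\kappa,&\mathcal C=\mathcal M.\end{cases}$$

*Proof. Lower bounds.* Suppose that $\mathcal C$ contains designs with $T(H_k)\le\Theta L_k$ for infinitely many $k$. Pass to the subsequence given by Lemma 1. For later use, suppose in Cases 2 and 3 that the designs have at most $rL_k$ poles. We allow $r=\infty$, with $0\cdot\infty=0$.

*Case 1: $\mathcal C=\mathcal M$.* Lemma 4 and (6) give $1\le\kappa\Theta$.

*Case 2: $\mathcal C=\mathcal S$.* Choose $x\in(0,1)$ such that $B_\infty$ has no zero with real part $x$. Put $q_i=(x-p_i)/(1-x)\in\mathbb C_+$. Then
$$\sum_i\frac1{(1+q_i)^2}=-(1-x)^2L_k\psi_k''(1),\qquad\sum_i\frac1{q_i}=(1-x)L_k\psi_k'(x). \tag{10}$$
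For $s=x+i(1-x)\omega$ and $0\le\omega\le a$, (2) gives
$$\sum_i\log\left|1+\frac{\omega^2}{q_i^2}\right|=\log\left|\frac{A_k(s)}{A_k(x)}\right|^2\ge\log\left|\frac{B_k(s)}{B_k(x)}\right|^2\ge-C\omega^2.$$
The last bound is uniform for large $k$. Indeed, $|B_k(s)/B_k(x)|^2$ is an even polynomial in $\omega$ with bounded coefficients, equals $1$ at $\omega=0$, and stays away from zero.

Sum (9) over the $q_i$, divide by $L_k$, and let $k\to\infty$. By (6), $(1-x)^2\le\mu r+\lambda(1-x)\Theta$. Letting $x\to0$ yields
$$1\le\mu r+\lambda\Theta. \tag{11}$$
For $a=1/\sqrt2$ we have $\mu=0$ and $\lambda=2/(3\sqrt3)$, so $\Theta\ge3\sqrt3/2$.

*Case 3: $\mathcal C=\mathcal R$.* For $q>0$ and $0<a\le1$,
$$1-a+\frac{2a^2}q-\frac{(1+a)^3}{(1+q)^2}=\frac{(q-a)^2\big((1-a)q+2\big)}{q(1+q)^2}\ge0.$$
Summing with (10) and taking the same limits gives
$$(1+a)^3\le(1-a)r+2a^2\Theta. \tag{12}$$
The choice $a=1$ gives $\Theta\ge4$.

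*Upper bounds.* Take a template that is analytic at $0$ and has $\psi''(1)<0$. In Lemma 2, choose $\theta$ slightly above $1/|\psi''(1)|$, then $\epsilon$ small and $\beta=\epsilon^2$. The limit of $T(H_k)/L_k$ is then as close as we like to $\psi'(0)/|\psi''(1)|$. If $1/W_j$ is a polynomial of degree $j$, the design is in $\mathcal S$, and the limit of $n/L_k$ is as close as we like to $1/|\psi''(1)|$.

*Real poles.* For $a>0$, take $\psi=\log(s+a)$ and $W_j=(s+a)^{-j}$. The designs are in $\mathcal R$, and $(n/L_k,\,T/L_k)$ comes arbitrarily close to
$$\big((1+a)^2,\ (1+a)^2/a\big). \tag{13}$$
At $a=1$ the second entry is $4$.

*Chebyshev poles.* For $a,\rho>0$, take
$$\phi(s)=s+\rho+\sqrt{(s+\rho)^2+a^2},\qquad\psi=\log\phi,\qquad1/W_j=\phi^j+(-a^2/\phi)^j.$$
Here $1/W_j$ is a polynomial of degree $j$ with roots $-\rho+ia\cos\frac{(2l-1)\pi}{2j}$, $l=1,\dots,j$.

In $\mathbb C_+$ we have $\operatorname{Re}\phi>0$ and $2(s+\rho)=\phi-a^2/\phi$. Therefore
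$$0<2(x+\rho)=(1-a^2/|\phi|^2)\operatorname{Re}\phi\le|\phi|-a^2/|\phi|,$$
with equality on the real axis. It follows that $|\phi(x+i\omega)|\ge\phi(x)\ge\phi(0)>a$. Thus $\psi$ is a ridge exponent and $W_j\phi^j\to1$ uniformly. The remaining conditions of Definition 3 follow from $\psi'=((s+\rho)^2+a^2)^{-1/2}$.

Letting $\rho\to0$ shows that, in $\mathcal S$, $(n/L_k,\,T/L_k)$ comes arbitrarily close to
$$\big((1+a^2)^{3/2},\ (1+a^2)^{3/2}/a\big). \tag{14}$$
At $a=1/\sqrt2$ the second entry is $3\sqrt3/2$.

*Added zeros.* For $0<\rho<1$ and a positive integer $l$, take
$$Z(s)=\Big(1+\frac{2bs}l\Big)^{-l},\qquad W=\frac{1+Z}{1+\rho Z},\qquad\psi=-\log W,\qquad W_j=W^j.$$
Since $|Z(x+i\omega)|\le Z(x)<1$, the rational function $W$ has no zeros or poles in $\mathbb C_+$. This also bounds $|\psi'(s)|\operatorname{Re}s$.

The map $\zeta\mapsto(1+\zeta)/(1+\rho\zeta)$ is positive and increasing on $(-1,1)$, so $\psi'\ge0$. It sends the disc $|\zeta|\le Z(x)$ to a disc with a diameter on the positive axis ending at $W(x)$. Hence $|W(x+i\omega)|\le W(x)$, and we have a template.

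Let $\rho\to1$ and then $l\to\infty$. Uniformly near $s=0$ and $s=1$, the function $\psi/(1-\rho)$ tends to $(\tanh(bs)-1)/2$. Hence $\psi'(0)/|\psi''(1)|\to1/\kappa$. ∎

## IV. Fundamental limitations

### A. The location of the zeros

**Example 1 (One pair of plant zeros).** Let $m=2$ and $z_{1,2}=u\pm iv$, with $u,v>0$. Then $n^\star$ is the least integer above $2+u^2/v^2$ [3, Example 4]. As $v\to0$ with $u$ fixed, Theorem 1 gives
$$T_{\mathcal R}\sim\frac{4u}{v^2},\qquad T_{\mathcal S}\sim\frac{3\sqrt3}{2}\,\frac u{v^2},\qquad T_{\mathcal M}\sim\frac{u}{\kappa v^2}.$$

The same scaling holds without a limit. For $v\le u$, put $x=u+\sqrt3v$ in (4). Summed over the two zeros, the first term is at least $2/u$, the second equals $x/(4v^2)$, and the subtracted term is at most $1/(2u)$. Hence every design in $\mathcal M$ has $J(H)\ge u/(4v^2)$. □

The restriction to minimum-phase controllers cannot be dropped. The next example is a rational version of Smith's Posicast filter [14].

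**Example 2 (Adding right half-plane zeros).** For the same plant, take a large integer $l$. Put $p=v\cot(\pi/l)-u>0$, $d=n_{\rm o}-2$, and
$$H(s)=\frac{c_0}{(s+p)^d}\left(1+\frac{|z_1+p|^l}{(s+p)^l}\right),$$
with $c_0$ chosen so that $H(0)=1$. Since $\arg(z_1+p)=\pi/l$, this function vanishes at $z_{1,2}$, and it meets the degree conditions for pole placement.

Its impulse response is a mixture of two Erlang densities. As $l\to\infty$, their means tend to $0$ and $\pi/v$, and their variances tend to zero. The infimum of $T$ over all linear controllers is therefore at most $\pi/v$. For $u=100v$, this gives designs with $uJ<315$, while every design in $\mathcal M$ has $uJ\ge2500$. □

### B. Controller order

Let $T_{\mathcal C}(B;r)$ be the infimum of $T$ over the designs in $\mathcal C$ with at most $r\,n^\star(B)$ poles.

**Theorem 2.** *Under Assumption 1, for each fixed $r>1$,*
$$\lim_{k\to\infty}\frac{u\,T_{\mathcal S}(B_k;r)}{n^\star(B_k)}=\begin{cases}r/\sqrt{r^{2/3}-1},&r\le(3/2)^{3/2},\\ 3\sqrt3/2,&r\ge(3/2)^{3/2},\end{cases}$$
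*and*
$$\lim_{k\to\infty}\frac{u\,T_{\mathcal R}(B_k;r)}{n^\star(B_k)}=\begin{cases}r/(\sqrt r-1),&r\le4,\\ 4,&r\ge4.\end{cases}$$

*Proof.* For $\mathcal S$, put $a=\min\{\sqrt{r^{2/3}-1},\,1/\sqrt2\}$. Then (11) becomes $\Theta\ge(1+a^2)^{3/2}/a$. By (14), slightly smaller values of $a$ give designs that meet the order constraint and approach this bound. For $\mathcal R$, use (12) and (13) in the same way with $a=\min\{\sqrt r-1,\,1\}$. ∎

To leading order, poles beyond about $1.84\,n^\star$ are thus of no use in the class $\mathcal S$. Both limits diverge as $r\to1$, so designs of nearly minimum order are much slower than the best ones. The ratio of the second limit to the first also diverges. Near the minimum order, the loss from using real poles is therefore unbounded.

### C. Closed-loop decay rate

Suppose $m\ge1$, and fix $x$ so large that $\sum_i(x-z_i)^{-2}>0$. Then (5) shows that the integrated error of a design in $\mathcal S$ grows at least linearly in $\alpha$. The arbitrarily fast decay rates of [3, Corollary 3] thus come with arbitrarily large integrated errors. The next result gives the exact cost in the asymptotic regime.

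**Theorem 3.** *Under Assumption 1, fix $\alpha\ge\frac{1+\sqrt3}2u$ and suppose that $B_\infty>0$ on $[-\alpha,0]$. Let $T_k^\alpha$ be the infimum of $T$ over the designs for $B_k$ in $\mathcal S$ with all poles in $\operatorname{Re}s\le-\alpha$. Then*
$$\lim_{k\to\infty}\frac{u\,T_k^\alpha}{n^\star(B_k)}=\frac{(u+\alpha)^2}{u\alpha},$$
*and this value is approached by placing all poles at $-\alpha$.*

*Proof.* For the upper bound, apply Lemma 2 with the trivial template, $\epsilon=\alpha$, and $\beta$ slightly above $(1+\alpha)^2$.

For the lower bound, we claim that
$$(1+\alpha)^2\operatorname{Re}\frac1{(1-p)^2}\le\alpha\operatorname{Re}\frac1{-p}\qquad(\operatorname{Re}p\le-\alpha).$$
Both sides are harmonic and vanish at infinity, so it suffices to consider $p=-\alpha+i\omega$. Put $\xi=\omega^2/(1+\alpha)^2$. The left side is $(1-\xi)/(1+\xi)^2$. The right side is at least $1/(1+3\xi)$, because $1+\alpha\le\sqrt3\,\alpha$. The claim follows from $(1-\xi)(1+3\xi)\le(1+\xi)^2$.

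Now take designs with $T(H_k)\le\Theta L_k$ for infinitely many $k$, and sum the claim over their poles. Since $\operatorname{Re}\psi_k'>0$ in $\operatorname{Re}s>-\alpha$, Harnack's inequality gives, for $x>0$,
$$-(1+\alpha)^2\psi_k''(1)\le\alpha\psi_k'(0)\le(\alpha+x)\psi_k'(x).$$
Applying Lemma 1 and letting $x\to0$ yields $(1+\alpha)^2\le\alpha\Theta$. ∎

## V. Conclusion

When plant zeros approach one point $u$ of the positive real axis, monotonic tracking with a minimum-phase controller takes a time of order $n^\star/u$, however large the controller is. We found the best constant in three controller classes. For one pair of zeros, the growth rate $1/v^2$ can be avoided only by adding right half-plane zeros.

The constants are asymptotic, and we have not estimated the rate of convergence. We have also not determined the constants for several limit points on the positive axis, the order trade-off in $\mathcal M$, or the cost in $\mathcal S$ of decay rates $0<\alpha<\frac{1+\sqrt3}2u$.

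## Appendix

### A. Proof of Proposition 2

Write $H=e^{-\varphi}\prod_{z_i\in\mathbb C_+}\frac{z_i-s}{z_i+s}$ with $\varphi(0)=0$. The rational function $e^{-\varphi}$ has no zeros or poles in $\mathbb C_+$. With $V(\omega)=-\log|H(i\omega)|\ge0$, Poisson's formula and monotone convergence give
$$\varphi(x)=\frac2\pi\int_0^\infty\frac{xV(\omega)}{x^2+\omega^2}\,d\omega,\qquad\varphi'(0)=\frac2\pi\int_0^\infty\frac{V(\omega)}{\omega^2}\,d\omega.$$
Since $(x^2+\omega^2)^3\ge\frac{27}4x^2\omega^4$,
$$-x\frac{\partial^2}{\partial x^2}\frac x{x^2+\omega^2}=\frac{2x^2(3\omega^2-x^2)}{(x^2+\omega^2)^3}\le\frac1{\omega^2}.$$
Thus $\varphi'(0)\ge-x\varphi''(x)$. By (2),
$$-\varphi''(x)\ge\sum_{z_i\in\mathbb C_+}\big((x-z_i)^{-2}-(x+z_i)^{-2}\big).$$
Together with $J=\varphi'(0)+\sum_{z_i\in\mathbb C_+}2/z_i$, this proves (4).

For (5), convexity of $\log H$ gives $J\ge\sum_i(x-p_i)^{-1}-\sum_i(x-z_i)^{-1}$. The first sum is at least $(x+\alpha)\sum_i|x-p_i|^{-2}$. By (3), it is then at least $(x+\alpha)\sum_i(x-z_i)^{-2}$, which gives (5). ∎

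### B. Proof of Lemmas 1 and 2

To *normalize* a polynomial means to divide it by the largest modulus of its coefficients. For real $x_k\to1$, let $Q_k(\zeta)$ be the normalization of $B_k(x_k+\zeta/\sqrt{L_k})$. A *local limit* is any subsequential limit $Q$ of such a sequence; it is never the zero polynomial.

Call $\gamma$ *admissible* if $Q(i\eta)e^{-\gamma\eta^2/2}$ is a positive definite function of $\eta\in\mathbb R$ for every local limit $Q$. A subsequence of the plants also satisfies Assumption 1, so each step below can be applied to it.

*Step 1: Designs give admissible numbers.* Suppose that $H_k=B_ke^{-L_k\psi_k}$ are designs in $\mathcal M$, that $\psi_k''$ converges uniformly in a complex neighbourhood of $1$, and that $-\psi_k''(1)\to\gamma$.

Since $h_k\ge0$, the function $\eta\mapsto H_k(x_k+i\eta/\sqrt{L_k})$ is positive definite. Multiplying by a positive constant and by $e^{i\eta\sqrt{L_k}\psi_k'(x_k)}$ preserves this property and gives
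$$Q_k(i\eta)\exp\Big(-L_k\big[\psi_k(x_k+i\eta/\sqrt{L_k})-\psi_k(x_k)\big]+i\eta\sqrt{L_k}\,\psi_k'(x_k)\Big).$$
By Taylor's formula, this tends pointwise to $Q(i\eta)e^{-\gamma\eta^2/2}$ when $Q_k\to Q$. Hence $\gamma$ is admissible.

*Step 2: Admissible numbers give designs.* Take the data of Lemma 2, but replace (7) by the condition that $\gamma'>\gamma$ for some admissible $\gamma$. We show that (8) has $h_k\ge0$ for large $k$. Put
$$\Psi_k(s)=M_k\log s+j_k\psi(s),\qquad E_k=W_{j_k}e^{j_k\psi}.$$
Then $H_k(s-\epsilon)$ is a positive multiple of $B_k(s-\epsilon)E_k(s)e^{-\Psi_k(s)}$.

Suppose that $h_k(t_k)<0$ with $t_k>0$ along a subsequence. Since $M_k/x\le\Psi_k'(x)\le CL_k/x$, there is $x_k>0$ with $\Psi_k'(x_k)=t_k$. Invert the Laplace transform on the line $s=x_k(1+i\eta/\sqrt{L_k})$. This shows that $h_k(t_k)$ is a positive multiple of
$$I_k=\int_{\mathbb R}P_k(i\eta)E_k(s)e^{-D_k(\eta)}\,d\eta,\qquad D_k(\eta)=\Psi_k(s)-\Psi_k(x_k)-t_k(s-x_k),$$
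where $P_k(\zeta)$ is the normalization of $B_k(x_k-\epsilon+x_k\zeta/\sqrt{L_k})$.

The ridge property and Bernoulli's inequality give, for large $k$,
$$|e^{-D_k(\eta)}|\le(1+\eta^2/L_k)^{-M_k/2}\le C(1+\eta^2)^{-m-1}.$$
Cauchy's estimates give $|\Psi_k^{(l)}|\le CL_k/x_k^l$ on the line, for $l=2,3$. Since $\psi$ is concave, it follows that
$$D_k(\eta)=\tfrac12g_k\eta^2+O(|\eta|^3/\sqrt{L_k}),\qquad g_k=-x_k^2\Psi_k''(x_k)/L_k\in[\beta,C].$$
None of these constants depends on $x_k$. Pass to a subsequence with $g_k\to g$, $P_k\to P$ and $x_k\to x\in[0,\infty]$. By dominated convergence,
$$I_k\to I=\int_{\mathbb R}P(i\eta)e^{-g\eta^2/2}\,d\eta.$$

If $x\ne1+\epsilon$, then $x_k/|x_k-\epsilon-z|$ stays bounded over the zeros $z$ of $B_k$. This includes $x=\infty$, because the zeros are bounded. Also $B_k(x_k-\epsilon)>0$ for large $k$. Hence $P=1$ and $I>0$.

If $x=1+\epsilon$, then $g=x^2\gamma'$, and $P(\zeta)$ is a positive multiple of $Q(x\zeta)$ for a local limit $Q$. Hence $I$ is a positive multiple of
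$$\int_{\mathbb R}Q(i\eta)e^{-\gamma\eta^2/2}\,e^{-(\gamma'-\gamma)\eta^2/2}\,d\eta.$$
By Bochner's theorem, $Q(i\eta)e^{-\gamma\eta^2/2}$ is the Fourier transform of a non-zero positive measure. The last integral is the integral of a Gaussian against that measure, so again $I>0$.

Both cases contradict $I_k<0$.

*Step 3: The least admissible number is $1$.* Take designs $B_k/A_k$ with $L_k$ poles, and put $\psi_k=L_k^{-1}\log A_k$. Then $|\psi_k''(s)|\le(\operatorname{Re}s)^{-2}$. Given a local limit $Q$, refine its subsequence so that $\psi_k''$ converges. By Step 1, $Q(i\eta)e^{-\gamma\eta^2/2}$ is positive definite for some $\gamma\le1$. Multiplying by $e^{-(1-\gamma)\eta^2/2}$ shows that $1$ is admissible.

Suppose that some $\gamma<1$ is admissible. Choose $\beta\in(0,1)$ and a small $\epsilon$ with $\beta/(1+\epsilon)^2>\gamma$. Step 2 with the trivial template then gives designs in $\mathcal S$ with $\lceil\beta L_k\rceil<L_k$ poles. This contradicts the definition of $L_k$.

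*Step 4: Proof of Lemma 2.* Steps 2 and 3 give $h_k\ge0$ for large $k$. The poles and added zeros of (8) lie in $\operatorname{Re}s\le-\epsilon$, so (8) is a design in $\mathcal M$. Uniformly near $s=0$,
$$-L_k^{-1}\log H_k(s)\to\beta\log(1+s/\epsilon)+\theta\big(\psi(s+\epsilon)-\psi(\epsilon)\big).$$
Thus $h_k$ has mean $(\beta/\epsilon+\theta\psi'(\epsilon)+o(1))L_k$ and variance $O(L_k)$. By Chebyshev's inequality, $T_\delta(H_k)=J(H_k)+O(\sqrt{L_k})$.

*Step 5: Proof of Lemma 1.* By (2), $\operatorname{Re}\psi_k\ge L_k^{-1}\log|B_k|$. Any compact subset of $\mathbb C_+$ lies in a closed disc in $\mathbb C_+$ whose boundary avoids the zeros of $B_\infty$. The minimum principle gives $\operatorname{Re}\psi_k\ge-o(1)$ on that disc. Also, (2) gives $\psi_k(x)\le\Theta x+o(1)$ for each $x>0$.

By Montel's theorem, a subsequence converges locally uniformly to an analytic function $\psi$ with $0\le\psi(x)\le\Theta x$. The first bound in (2) gives $\operatorname{Re}\psi(x+i\omega)\ge\psi(x)$ wherever $B_\infty(x)B_\infty(x+i\omega)\ne0$, and hence everywhere by continuity. Steps 1 and 3, applied to this subsequence, give $-\psi''(1)\ge1$. ∎

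### C. Proof of Lemma 3

Define
$$E(q)=q^2\Big(1+\frac{a^2}{q^2}\Big)^{3/2}\Big(\frac\lambda{a^3}-\mu q^2\Big),\qquad\Lambda(q)=\mu+\frac{E(q)-q^2-1}{(q^2-1)^2}.$$
The function $E$ is even and analytic off $[-ia,ia]$. In $\mathbb C_+$ it equals $(q^2+a^2)^{3/2}(\lambda a^{-3}-\mu q^2)/q$. The values of $\mu$ and $\lambda$ give $E(1)=E'(1)=2$, so the singularities of $\Lambda$ at $\pm1$ are removable. Moreover, $\Lambda(\infty)=0$ and $\Lambda=O(1/|q|)$ near $0$.

As $q\to i\omega$ from $\mathbb C_+$ with $0<\omega<a$, we have $\operatorname{Im}\Lambda\to-g(\omega)$, where
$$g(\omega)=\frac{(a^2-\omega^2)^{3/2}}{\omega(1+\omega^2)}\cdot\frac{\lambda a^{-3}+\mu\omega^2}{1+\omega^2}.$$
Both factors are positive and decreasing, since $0\le\mu\le\lambda a^{-3}$. Hence $w=-g'/\pi$ is non-negative, and $w=O(\omega^{-2})$.

Cauchy's formula in the variable $q^2$, followed by integration by parts, gives
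$$\Lambda(q)=\frac1\pi\int_0^a\frac{2\omega g(\omega)}{q^2+\omega^2}\,d\omega,\qquad\operatorname{Re}\Lambda(q)=\int_0^a\log\left|1+\frac{\omega^2}{q^2}\right|w(\omega)\,d\omega.$$
Thus (9) states that $\operatorname{Re}\Phi\ge0$ in $\mathbb C_+$, where
$$\Phi(q)=\mu+\frac\lambda q-\frac1{(1+q)^2}-\Lambda(q)=\frac\lambda q+\frac{2q-E(q)}{(q^2-1)^2}.$$

The function $\Phi$ is bounded and analytic in $\mathbb C_+$, because $E(q)=\lambda/q+O(q)$ near $0$. For $0<|\omega|\le a$, the boundary value $\Phi(i\omega)$ is purely imaginary. For $|\omega|>a$, we have $E(i\omega)<0$ and $\operatorname{Re}\Phi(i\omega)=-E(i\omega)/(1+\omega^2)^2>0$. The minimum principle completes the proof. ∎

### D. Proof of Lemma 4

Put $\tau=\tanh b$ and $c=2\tau(1-\tau^2)=\kappa/b$. With $\chi(s)=s\coth s$, define
$$K(s)=c\chi'(s)+\tfrac12\big[\chi''(s+b)-\chi''(s-b)\big].$$
This function is odd and real on the real axis. Its poles are at $i\pi l$ and $\pm b+i\pi l$ for integers $l\ne0$. Steps 1 and 2 prove that
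$$K(x)\ge0\quad(x>0),\qquad K(it)/i\ge0\quad(0<t<\pi). \tag{15}$$

*Step 1: The ranges $x>0$ and $0<t<\pi/2$.* For real $s\ne0$, we have
$$1-\tanh y\tanh(y-s)=\coth s\,[\tanh y-\tanh(y-s)],$$
and the integral of this over $y\in\mathbb R$ is $2\chi(s)$. Differentiating gives $2\chi'=\operatorname{sech}^2*\tanh$. Hence, for $|\operatorname{Im}s|<\pi/2$,
$$K(s)=\frac12\int_{\mathbb R}\operatorname{sech}^2(s-y)K_0(y)\,dy,$$
where
$$K_0=c\tanh+\Delta,\qquad\Delta(y)=\tfrac12\big[\operatorname{sech}^2(y+b)-\operatorname{sech}^2(y-b)\big].$$
With $S=\tanh s$ and $Y=\tanh y$, the addition formula gives
$$\operatorname{sech}^2(s-y)-\operatorname{sech}^2(s+y)=\frac{4SY(1-S^2)(1-Y^2)}{(1-S^2Y^2)^2}. \tag{16}$$
Taking $s=b$ in (16), we obtain
$$\Delta=-\frac{cY(1-Y^2)}{(1-\tau^2Y^2)^2},\qquad K_0=cY^3f(Y),\qquad f(Y)=\frac{1-2\tau^2+\tau^4Y^2}{(1-\tau^2Y^2)^2}. \tag{17}$$
Write $f=(1-\tau^2)(1-\tau^2Y^2)^{-2}-\tau^2(1-\tau^2Y^2)^{-1}$. By the definition of $b$,
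$$\int_0^1f(Y)\,dY=\frac b2\Big(\frac1b+\frac1\tau-3\tau\Big)=0.$$
The numerator of $f$ is increasing. So $f$ changes sign exactly once on $(0,1)$, from negative to positive, and $2\tau^2>1$. In particular, $\int_0^1\ell f\ge0$ for every bounded increasing function $\ell$.

Since $K_0$ is odd, (16) also gives
$$K(s)=2cS(1-S^2)\int_0^1\left(\frac{Y^2}{1-S^2Y^2}\right)^2f(Y)\,dY.$$
When $S^2$ is real and less than $1$, the squared factor increases with $Y$, so the integral is non-negative. The choices $S=\tanh x$ and $S=i\tan t$ prove (15) in the stated ranges.

*Step 2: The range $\pi/2\le t<\pi$.* For $s=y+i\pi/2$ we have $\chi(s)=s\tanh y$. Differentiating, with $y$ now complex, gives
$$K(s)=sK_0'(y)+c\tanh y+2\Delta+b\,\partial_b\Delta.$$
To compute the last term, regard $\tau$ and $c$ in (17) as functions of $b$. Then $\partial_b\tau=1-\tau^2$, and $b\,\partial_bc=-c$ because $b$ maximizes $bc$. Therefore
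$$b\,\partial_b\Delta=\Big(-1+\frac{2\kappa Y^2}{1-\tau^2Y^2}\Big)\Delta,$$
and so
$$K(s)=sK_0'(y)+K_0(y)-\frac{2\kappa cY^3(1-Y^2)}{(1-\tau^2Y^2)^3}.$$
Put $y=i\vartheta$, where $\vartheta=t-\pi/2$, and $\xi=\tan\vartheta\ge0$. Then $K_0(i\vartheta)=ik_0(\vartheta)$, with
$$k_0(\vartheta)=\frac{c\,\xi^3}{1+\tau^2\xi^2}\left(\tau^2-\frac{1-\tau^2}{1+\tau^2\xi^2}\right).$$
Both factors are increasing, and both are non-negative since $2\tau^2>1$. Hence
$$K(it)/i=t\,k_0'(\vartheta)+k_0(\vartheta)+\frac{2\kappa c\,\xi^3(1+\xi^2)}{(1+\tau^2\xi^2)^3}\ge0.$$

*Step 3: A contour integral.* By rescaling $s$, it suffices to prove $-\psi''(b)\le c\Theta$. The function $\psi(s+\epsilon)-\psi(\epsilon)$ satisfies the same hypotheses as $\psi$, and we can let $\epsilon\to0$ at the end. We may therefore assume that $\psi$ is analytic near the closed right half-plane and $\psi(0)=0$.

Let $\Gamma(s)=K(s-i\pi)$. From $\chi(s-i\pi)=\chi(s)-i\pi\coth s$ we get $\operatorname{Re}\Gamma(x)=K(x)$ for real $x$. In the rectangle $0\le x\le X$, $0\le\omega\le\pi$, with $X>b$, the only poles of $\Gamma$ are $0$ and $b$. The principal parts there are $i\pi c/s^2$ and $i\pi/(s-b)^3$.

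Integrate $\psi\Gamma$ counterclockwise around this rectangle, with small indentations that exclude $0$ and $b$, and take real parts. As the indentations shrink, the quarter circle at $0$ contributes $\frac{\pi^2}2c\psi'(0)$. The half circle at $b$ contributes $\frac{\pi^2}2\psi''(b)$, since the terms containing $\psi(b)$ and $\psi'(b)$ have zero real part. Cauchy's theorem gives
$$\begin{aligned}\frac{\pi^2}2\big[c\psi'(0)+\psi''(b)\big]={}&\int_0^XK(x)\big[\operatorname{Re}\psi(x+i\pi)-\psi(x)\big]\,dx\\&+\int_0^\pi\frac{K(i(\pi-\omega))}{i}\operatorname{Re}\psi(i\omega)\,d\omega\\&+\int_0^\pi\operatorname{Im}(\psi\Gamma)(X+i\omega)\,d\omega.\end{aligned}$$
The first two integrals are non-negative, by (15) and the ridge property.

For the third, note that $\operatorname{Re}\psi\ge0$ and $\psi(X)\le\Theta X$. The Borel–Carathéodory inequality gives $|\psi|=O(X)$ on $|s-X|\le X/2$. Hence $\psi''=O(1/X)$ on the right edge of the rectangle, and
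$$\operatorname{Im}\psi(X+i\omega)=\omega\psi'(X)+O(1/X)\ge-O(1/X).$$
Since $\Gamma(X+i\omega)=c+O(Xe^{-2X})$, the third integral is at least $-o(1)$ as $X\to\infty$. Therefore $-\psi''(b)\le c\psi'(0)\le c\Theta$. ∎
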